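# HOW MANY OBSERVATIONS MUST A STOCHASTIC NEWTON–RAPHSON METHOD KEEP?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The process $X_{n+1}=X_n-Y_n/(nb_n)$ is considered, where $b_n$ is the least squares slope of the last $w_n$ observations and is not truncated from above. The regression function $M$ is Lipschitz, negative to the left of its root and positive to the right. The errors are i.i.d. and sub-Gaussian with a bounded density. In two settings the critical power of $n$ for $w_n$ is shown to be $2/3$.

In the first, $b_n$ is replaced by $\max(a,|b_n|)$ with $a>0$. The process is strongly consistent if $w_n\ge n^\gamma$ with $\gamma>2/3$ and discarded observations are not reused. If $w_n\le n^\gamma$ with $\gamma<2/3$ and the errors are bounded, closely spaced starting points can make it stall near any point where $|M|$ exceeds the error bound.

In the second, the process is unmodified, the errors are normal, and the fit is restarted every $n^\gamma$ steps. For $\gamma<2/3$ it can stall in the same way near any point. For $\gamma>2/3$ it is strongly consistent if the slope of $M$ is bounded away from zero.

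*AMS subject classification:* 62L20, 62L05.

*Key words and phrases:* Stochastic Approximation, Robbins–Monro Procedure, Least Squares, Limited Memory.

## 1. Introduction

Newton's method finds the zero $\theta$ of a function $M$ from the slope at the current point alone. Suppose now that one can only observe $Y_n=M(X_n)+Z_n$, where $Z_n$ is a random error. Robbins and Monro (1951) did without the slope, and Venter (1967) estimated it from pairs of observations. Anbar (1978) proposed to read it off the data already collected. His process is

$$X_{n+1}=X_n-Y_n/(nb_n), \tag{1}$$

where $b_n$ is the slope of the least squares line through $(X_i,Y_i)$, $m(n)\le i<n$. The index $m(n)$ lets the statistician discard early observations. We call the $w_n=n-m(n)$ retained indices the *window*.

Anbar analysed a version of (1) in which $b_n$ is truncated to a known interval $[\alpha_1,\alpha_2]$ of positive numbers. He proved it efficient when $m(n)=o((\log n)^{1/2+\varepsilon})$ for every $\varepsilon>0$. Lai and Robbins (1979, 1981) developed the theory of truncated slopes computed from all the data; see Yu, Banerjee and Ritov (2025) for a recent account. Truncation to $[\alpha_1,\alpha_2]$ makes the process converge whatever the fitted line may be. This leaves a question which seems not to have been asked. If the size of the steps is really entrusted to the fitted line, how many observations must be kept?

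A rough calculation suggests the answer. Suppose that for $w$ steps $X_{i+1}=X_i-gY_i$ with $g$ very small, near a point where $M=\mu\ne0$. The sum of squares of these points about their mean is of order $g^2\mu^2w^3$. The fitted slope is then mostly noise, of order $(g|\mu|w^{3/2})^{-1}$, so the next value of $g$ is of order $g|\mu|w^{3/2}/n$. The steps should therefore recover if $w$ is much larger than $n^{2/3}$, and die out geometrically if it is much smaller. This calculation ignores the main difficulty. The slope is refitted at every step, and it often passes close to zero.

We prove that $2/3$ is the critical exponent in two settings. Section 2 treats windows of general shape for the *guarded* process

$$X_{n+1}=X_n-Y_n/\big(n\max(a,|b_n|)\big), \tag{2}$$

where $a>0$ is arbitrary. With bounded errors, every window sequence with $w_n\le n^\gamma$, $\gamma<2/3$, can stall wherever $|M|$ exceeds the error bound (Theorem 1). Every window sequence with $m(n)$ nondecreasing and $w_n\ge n^\gamma$, $\gamma>2/3$, is consistent (Theorem 2). Section 3 establishes the same threshold for (1) itself, when the errors are normal, the slope of $M$ lies between two unknown positive constants, and the fit is restarted every $n^\gamma$ steps (Theorems 3 and 4).

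Convergence of least squares rules to a wrong point is known in certainty-equivalence control (Lai and Robbins (1982), Keskin and Zeevi (2018)). There it occurs with full memory, and Keskin and Zeevi consider limited memory as a remedy. That short steps spoil noisy slope estimates is familiar in quasi-Newton methods (Shi, Xie, Byrd and Nocedal (2022)). We know of no earlier result on the window length which (1) or (2) requires.

## 2. The results for the guarded process

The assumptions are collected here.

(M1) $|M(x)-M(y)|\le K_1|x-y|$ for all $x,y$.

(M2) $(x-\theta)M(x)>0$ for $x\neq\theta$.

(M3) $M(\theta)=0$ and $M(x)-M(y)\ge K(x-y)$ for $x>y$, where $K>0$.

(Z1) The $Z_n$ are i.i.d. with mean zero and a bounded density, and $\mathrm Ee^{tZ_n}\le e^{\sigma^2t^2/2}$ for all $t$.

(Z2) $|Z_n|\le\zeta$.

(Z3) $Z_n$ is normal with variance $\sigma^2$.

**Conditions (M1) and (Z1) are assumed throughout.** By rescaling we take $\sigma=1$. The starting points $X_1,X_2,X_3$ are strictly monotone constants, and the recursion is used for $n\ge3$. The sequence $m(n)$ is nonrandom, with $1\le m(n)\le n-2$.

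Both processes are written $X_{n+1}=X_n-g_nY_n$, and $g_n$ is called the *gain*. Conditioning on $\mathscr F_n=\sigma(Z_1,\dots,Z_{n-1})$ is denoted by $\mathrm P_n$ and $\mathrm E_n$. The letters $c,C$ denote positive constants, and $L$ denotes a quantity $C(\log n)^C$. They may change at each occurrence and do not depend on the starting points. Estimates are asserted for sufficiently large $n$. Everything before Theorem 1 applies to both processes.

For an interval $I$ of integers let $\bar X(I)$ be the mean of the $X_l$, $l\in I$, and let $S(I)=\min_x\sum_{l\in I}(X_l-x)^2$. Then $S$ is increasing and superadditive, and

$$|I\cap J|^{1/2}\,|\bar X(I)-\bar X(J)|\le S(I)^{1/2}+S(J)^{1/2}. \tag{3}$$

Append $l$ to $I=[p,l)$, and put $\kappa=|I|/(|I|+1)$ and $U=X_l-\bar X(I)$. Then $S$ and the centred sum of products $\sum(X_k-\bar X)Y_k$ increase by

$$\kappa U^2\qquad\text{and}\qquad \kappa U\,(Y_l-\bar Y(I)) \tag{4}$$

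respectively. The same holds with $Z$ in place of $Y$.

For the window $W_n=[m(n),n)$ write $\bar X_n,\bar Y_n,S_n$, and let

$$N_n=\sum_{l\in W_n}(X_l-\bar X_n)Y_l,\qquad b_n=N_n/S_n,\qquad V_n=X_{n-1}-\bar X_n .$$

Here $X_n,N_n,g_n$ are $\mathscr F_n$-measurable, while

$$S_n,\quad V_n\quad\text{and}\quad N_n-V_nZ_{n-1}\quad\text{are }\mathscr F_{n-1}\text{-measurable.} \tag{5}$$

Since the errors have a density, induction shows that $V_n$, $N_n$ and $g_n$ are a.s. nonzero. Thus the processes are well defined.

**Definition.** Start the process from $x,\ x+\Delta,\ x+2\Delta$. The point $x$ is a *trap* if, as $\Delta\to0$ from a suitable side,

$$\mathrm P\big(X_n\text{ converges and }\sup\nolimits_n|X_n-x|\le\varepsilon\big)\to1\qquad\text{for every }\varepsilon>0.$$

**Remark.** For fixed $n$, $X_n\to x$ and $g_n\to0$ a.s. as $\Delta\to0$ from either side. Indeed, by induction, $(X_n-x)/|\Delta|$ and $g_n/|\Delta|$ converge to the position and gain of the process with constant regression function $M(x)$ and with $a=0$. That process is well defined by the argument above.

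The first lemma is a scale-free form of a standard self-normalized bound (cf. de la Peña, Klass and Lai (2004)).

**Lemma 1.** *Let $c_l$ be $\mathscr F_l$-measurable. Outside an event of probability at most $Cn^{-3}$, where $C$ is absolute,*

$$\Big|\sum_{l=p}^qc_lZ_l\Big|\le3\log n\,\Big(\sum_{l=p}^qc_l^2\Big)^{1/2}\qquad\text{for all }p\le q<n. \tag{6}$$

**Proof.** Write $T$ and $Q$ for the two sums. For $c_p\ne0$ and integers $0\le r\le2\log_2n$, let $\lambda=2^{-r}\log n/|c_p|$. As a function of $q$, $\exp(\pm\lambda T-\lambda^2Q/2)$ is a supermartingale. Hence, outside an event of the stated probability, $|T|\le\lambda Q/2+(\log n)^2/\lambda$ for all $p,q,r$.

If $Q\le n^3c_p^2$, choose $r$ with $1\le\lambda Q^{1/2}/\log n\le2$. This gives $|T|\le\frac32Q^{1/2}\log n$. For a general interval let $c^*=\max|c_l|$. Apply the bound just obtained from the first index with $|c_l|\ge c^*/n$ onward, and separately to each earlier term. ∎

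Let $R_n\in\mathscr F_n$ be the event that (6) holds for $c_l=1$, for $c_l=g_l$, and, for every $p<n$, for the sequences $X_l-X_p$ and $\kappa U$ of (4), taken as zero for $l\le p$. Then $\mathrm P(R_n^c)\le Cn^{-2}$, so a.s. $R_n$ holds for all large $n$. Also $|Y_n|\ge n^{-2}$ for all large $n$ a.s., because the density is bounded.

Two consequences of (6) will be used repeatedly. First, sum (4) over the window with $Z$ in place of $Y$, and use Schwarz's inequality for the terms containing $\bar Z(I)$. This gives, on $R_n$,

$$|b_n-b_n^*|\le(\log n)^2S_n^{-1/2}. \tag{7}$$

Here $b_n^*$, the slope fitted to the points $(X_l,M(X_l))$, is a weighted mean of difference quotients of $M$.

Second, let $I=[p,q)$, $q\le2n$, have length $k\ge n^\delta$, where $\delta>0$. Suppose that $R_q$ holds, that $M(X_l)\ge\mu>0$ on $I$, and that the gains on $I$ have one sign and satisfy $G\le|g_l|\le CG$. In any $\lfloor k/2\rfloor$ consecutive steps the process then moves by at least $cGk-LGk^{1/2}$. Hence

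$$S(I)\ge ck^3G^2. \tag{8}$$

The next lemma limits the chance that the slope is close to zero. The device of freezing the coefficients over a short final period is borrowed from Fournier and Printems (2010). Here it is applied on several scales in succession.

**Lemma 2.** *Fix $\delta>0$ and put $\eta=n^{-\delta}$. Let $n\le i\le2n$ and $m(i)\le u<i$, and let $v>0$ be $\mathscr F_u$-measurable. Let $\Omega$ be the event that $R_i$ holds, $S_i\le(\log n)^6$, $|V_i|\ge v$, and $|X_l-X_u|\le\eta v$ for $u\le l<i$. Then*

$$\mathrm E_u\big[\min(v/|N_i|,\,n^{10});\ \Omega\big]\le L\,(i-u)^{-1/2}.$$

**Proof.** Regard $X$, $M(X)$ and $Z$ as vectors indexed by $W_i$, and let $\Pi$ be the projection which subtracts the mean. For $u\le j<i$ put

$$d=i-j,\qquad X'_l=X_{\min(l,j)},\qquad e=X-X',\qquad v_j=(\Pi X')_j .$$

Then

$$\langle\Pi X',M(X')+Z\rangle=G_j+v_j\sum_{l=j}^{i-1}Z_l,$$

where $G_j$ and $v_j$ are $\mathscr F_j$-measurable. The difference between $N_i$ and this quantity is

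$$\langle\Pi e,Z\rangle+\langle e,\Pi M(X)\rangle+\langle\Pi X',M(X)-M(X')\rangle .$$

On $\Omega$ we have $|v_j|\ge v/2$ and $\|e\|\le2\eta vd^{1/2}$. The last $d$ points lie at distance at least $v/2$ from $\bar X_i$, so also $\|e\|\le S_i^{1/2}$. By (6), the first term above is at most $L\|e\|$ in absolute value. By (M1), $\|\Pi M(X)\|\le K_1S_i^{1/2}$, and the other two terms together are at most $3K_1S_i^{1/2}\|e\|$. Thus on $\Omega$

$$\Big|N_i-G_j-v_j\sum_{l=j}^{i-1}Z_l\Big|\le L\eta vd^{1/2}. \tag{9}$$

The left side vanishes when $d=1$.

Let $d_0=i-u$ and $d_{q+1}=\lceil\eta^2d_q\rceil$, and stop at the first $Q$ with $d_Q=1$. Then $Q$ is bounded in terms of $\delta$, and $d_{q+1}\le d_q/2$ for $q<Q$. Let $J$ be an interval of length at most $v$, and suppose that $\Omega$ holds and $N_i\in J$. By (9) and (6), for each $q<Q$ the sum

$$\sum_{i-d_q\le l<i-d_{q+1}}Z_l$$

lies in an $\mathscr F_{i-d_q}$-measurable interval of length $Ld_{q+1}^{1/2}$. By the Berry–Esseen theorem this has conditional probability at most $L(d_{q+1}/d_q)^{1/2}$. In addition, $Z_{i-1}$ lies in an $\mathscr F_{i-1}$-measurable interval of length $2|J|/v$. Successive conditioning gives

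$$\mathrm P_u(\Omega,\ N_i\in J)\le L|J|\,v^{-1}(i-u)^{-1/2}.$$

By subdivision this holds for all intervals $J$. Integrating the resulting tail bound for $v/|N_i|$ completes the proof. ∎

The lemma applies to a stopping time $u$ by considering each of its values. Short windows can now be treated.

**Theorem 1.** *Assume (M1), (Z1) and (Z2). Let $w_n\le n^\gamma$ for all large $n$, where $\gamma<2/3$. Then every $x$ with $|M(x)|>\zeta$ is a trap for the process (2).*

Thus the process can come to rest where every single observation points towards the root.

**Proof.** By symmetry let $M(x)<-\zeta$, and take $\Delta>0$. We may take $\varepsilon$ so small that $-B\le Y_i<0$ whenever $|X_i-x|\le\varepsilon$, where $B$ is a constant. Fix a large $n_0$. Let $\tau$ be the first $i\ge3$ such that $|X_i-x|>\varepsilon$, or such that $i\ge n_0$ and $R_i$ fails.

The process increases up to time $\tau$. For $i\le\tau$, with $D_i=X_{i-1}-X_{m(i)}$, it follows that

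$$S_i\le w_iD_iV_i,\qquad D_i\le w_iV_i,\qquad X_{i-1}-X_l\le2V_i\quad(i-w_i/2\le l<i). \tag{10}$$

Hence $g_i\le w_iD_i\chi_i/i$, where $\chi_i=|V_i/N_i|$. By (5), $\mathrm P_{i-1}(\chi_i>z)\le C/z$. Since $g_l\le1/(al)$, we also have $S_i\le Cw_i^3/i^2\le1$ for $n_0\le i\le\tau$.

Let $A_i=X_i$ for $i\le3$, and thereafter $A_{i+1}=A_i+Bg_i1\{i<\tau\}$. Then $A_i$ is $\mathscr F_{i-1}$-measurable, and the increments of $A$ dominate those of $X$ up to time $\tau$. For $n\ge n_0$ put

$$H_n=A_n-A_{\lceil n-n^\gamma\rceil},\qquad w=\lceil(2n)^\gamma\rceil .$$

Let $n'$ be the first $k>n$ with $A_k-A_n>H_n$, or $n+w$ if that is earlier. Define $\xi$ by $A_{n'}-A_n=\xi H_n$. (If $H_n=0$, then $\tau<n$ and we put $\xi=0$.) If $\xi\le1$, then $n'=n+w$ and $H_{n'}\le\xi H_n$. Otherwise $H_{n'}\le(1+\xi)H_n$. In both cases $H_{n'}\le2\xi H_n$. We shall show that

$$\mathrm E_{n-1}\xi^{1/2}\le\tfrac14. \tag{11}$$

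For $n\le i<\min(n',\tau)$ we have $D_i\le2H_n$. Summing over these $i$,

$$\xi\le\frac{2B}{n}\sum_iw_i\chi_i\min(1,\,wV_i/H_n).$$

Let $\xi^*$ be the right side with $\chi_i$ replaced by $\chi_i^*=\min(\chi_i,n^{10})$. The tail bound for $\chi_i$ gives $\mathrm E_{n-1}\xi^{1/2}\le(\mathrm E_{n-1}\xi^*)^{1/2}+Cn^{-4}$. It also shows that the terms with $V_i<n^{-2}H_n$ contribute at most $Lw^3/n^3$ to $\mathrm E_{n-1}\xi^*$.

The other indices fall into at most $L$ classes of the form

$$\{i:\ n\le i<n',\ \ i\le\tau,\ \ v\le V_i<2v,\ \ \omega\le w_i<2\omega\},$$

where $v/H_n$ and $\omega$ are powers of two and $2\le\omega\le w$. Membership of $i$ in a class is $\mathscr F_{i-1}$-measurable.

Fix $0<\delta<1-3\gamma/2$ and $\eta=n^{-\delta}$, and divide a class into pieces as follows. If $u+1$ is its first unassigned member, the next piece consists of the members $i$ with

$$u<i\le u+\omega/2\qquad\text{and}\qquad X_{i-1}-X_u\le\eta v .$$

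The starting time $u$ is a stopping time. By Lemma 2, the sum of the $\chi_i^*$ over the members $i<\tau$ of the piece has conditional expectation at most $L\omega^{1/2}$.

To count the pieces, let $u_1<\dots<u_q$ be the starting times among $\omega/2$ consecutive integers. Between two successive ones the process advances by more than $\eta v$. By (10) with $i=u_q+1$, $X_{u_q}-X_{u_1}<4v$. So $q\le5/\eta$, and the class has at most $Cw/(\omega\eta)$ pieces. Its contribution to $\mathrm E_{n-1}\xi^*$ is therefore at most

$$\frac{C\omega}{n}\cdot L\omega^{1/2}\cdot\frac{w}{\omega\eta}\le\frac{Lw^{3/2}}{n\eta}\le Ln^{3\gamma/2+\delta-1}.$$

The exponent is negative, so (11) holds if $n_0$ is large.

Now iterate the map $n\mapsto n'$ from $n_0$. By (11), each iteration at least halves the expectation of $H^{1/2}$, and so

$$\mathrm E_{n_0-1}(A_\infty-A_{n_0})^{1/2}\le H_{n_0}^{1/2}.$$

By the Remark, $A_\infty\to x$ in probability as $\Delta\to0$. If $A_\infty\le x+\varepsilon$ and $R_i$ holds for all $i\ge n_0$, then $\tau=\infty$ and $X_n$ increases to a limit in $[x,x+\varepsilon]$. Since $n_0$ is arbitrarily large, the theorem follows. ∎

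For long windows we first show that $S_n$ cannot stay at a low level while the process is away from the root.

**Lemma 3.** *For the process (2), let $m(n)$ be nondecreasing and $w_n\ge n^\gamma$ for large $n$. Let $2/3<\beta<\gamma<1$ and $0<\mu<1$. With probability one there are only finitely many $n$ such that $s=S_n\le(\log n)^5$ and*

$$s/50\le S_i\le50s,\qquad \mu\le M(X_i)\le1/\mu \tag{12}$$

*for all $i\in[n,n+n^\beta]$.*

**Proof.** Fix $\delta>0$ with $2/3+3\delta<\beta$. Put $k=\lceil n^{2/3+2\delta}\rceil$ and $v=n^{\delta-1/3}s^{1/2}$. For $n\le t\le n+n^\beta$, let $F$ be the event that $s\le(\log n)^5$ and that (12) and $R_i$ hold for $t\le i\le t+2k$. We prove that $\mathrm P_t(F)\to0$ uniformly. Since $[n,n+n^\beta]$ contains $cn^\delta$ successive intervals of this kind, the Borel–Cantelli lemma then gives the result.

On $F$, by (7), (3) and (6),

$$g_i\ge s^{1/2}/(nL),\qquad|\bar X_i-\bar X_t|\le Cn^{-\gamma/2}s^{1/2}\le v,\qquad|Y_i|\le L\qquad(t\le i<t+2k).$$

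Let $u$ be the first $i\ge t$ with $|X_i-\bar X_t|>v\log n$. We divide $F$ into three parts.

(a) Suppose $u>t+k$. If some $g_i$ with $t\le i<t+k$ exceeds $v(\log n)^2$, then $|Y_i|\le2/\log n$ at the first such $i$. This has probability $O(1/\log n)$. Otherwise let $G$ be the sum of these $k$ gains, so that $G\ge n^\delta v/L$. By (6),

$$X_t-X_{t+k}\ge\mu G-L(vG)^{1/2}>2v\log n,$$

which is impossible.

(b) Suppose $u\le t+k$ and $|X_{u+1}-\bar X_t|\le3v$. Then either $|Y_u|>(\log n)^{1/2}$ or $g_u\ge\frac12v(\log n)^{1/2}$. In the second case $Y_u$ lies in an $\mathscr F_u$-measurable interval of length $12(\log n)^{-1/2}$. Both possibilities have probability tending to zero.

(c) Suppose $u\le t+k$ and $|X_{u+1}-\bar X_t|>3v$. Put $d=\lceil n^{2/3}\rceil$ and $\eta=n^{-\delta}$. The points $X_{u+1},\dots,X_{u+d}$ cannot all be within $\eta v$ of $X_{u+1}$, for then $S_{u+d+1}\ge dv^2>50s$. Hence

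$$\sum_i\min(|g_iY_i|,v)>\eta v,$$

where the sum is over those $u<i<u+d$ for which $X_{u+1},\dots,X_i$ are within $\eta v$ of $X_{u+1}$. For these $i$ we have $|V_i|\ge v$, and the $i$th term is at most

$$\frac{Ls}{nv}\min(v/|N_i|,\,n^{10}).$$

Apply Lemma 2 from time $u$ to the first term and from time $u+1$ to the others. On this part of $F$ the sum has expectation at most $Lsd^{1/2}/(nv)\le Ln^{-2\delta}v$. By Markov's inequality the part has probability at most $Ln^{-\delta}$. ∎

**Theorem 2.** *Assume (M1), (M2) and (Z1). Let $m(n)$ be nondecreasing and $w_n\ge n^\gamma$ for all large $n$, where $\gamma>2/3$. Then the process (2) converges a.s. to $\theta$, for every $a>0$ and all strictly monotone starting points.*

**Proof.** We may assume $\gamma<1$. Robbins and Siegmund (1971) proved the following. If $T_n,\beta_n\ge0$ are adapted, $\alpha_n\ge0$ is summable, and $\mathrm E_nT_{n+1}\le(1+\alpha_n)T_n+\alpha_n-\beta_n$, then a.s. $T_n$ converges and $\sum\beta_n<\infty$. Since $0<g_n\le1/(an)$, this applies with

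$$T_n=(X_n-\theta)^2,\qquad\alpha_n=Cn^{-2},\qquad\beta_n=2g_n(X_n-\theta)M(X_n).$$

The steps tend to zero, so $X_n$ has a limit. If the limit is not $\theta$, then $\sum g_n<\infty$.

Consider a path with limit greater than $\theta$; the other case is symmetric. We exclude the null sets met so far, including those of Lemma 3 for rational $\mu$. Fix $2/3<\beta<\gamma$. Starting from a large $t_0$, put

$$t_{j+1}=t_j+\lfloor t_j^\beta\rfloor,\qquad Q_j=S\big([m(t_{j+1}),t_j)\big)>0.$$

Then $S_i\ge Q_j$ for $t_j\le i\le t_{j+1}$.

Suppose that $Q_j\ge(\log t_j)^4$ for some large $j$. By (7), the gains on $[t_j,t_{j+1}]$ lie between $c/t_j$ and $C/t_j$. By (8),

$$Q_{j+1}\ge S([t_j,t_{j+1}))\ge ct_j^{3\beta-2}\ge(\log t_{j+1})^4 .$$

By induction $\sum g_n=\infty$, a contradiction. Hence $Q_j<(\log t_j)^4$ for all large $j$.

We claim next that for large $j$

$$Q_{j+1}\le(Q_j+Q_{j+2})/10. \tag{13}$$

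Let $I=[m(t_{j+1}),t_j)$ and $J=[2t_j-t_{j+2},t_{j+2})$, so that $|I\cap J|=|J|/2$. For $t_{j+1}\le i\le t_{j+2}$ we have $W_i\subset I\cup J$. By (3),

$$S_i\le S(I)+S(J)+|J|\,(\bar X(I)-\bar X(J))^2\le5\,(S(I)+S(J))\le5\,(Q_j+Q_{j+2}).$$

If (13) failed, all these $S_i$ would lie in $[Q_{j+1},50Q_{j+1}]$, contrary to Lemma 3.

If $Q_{j+1}>Q_j/2$ for one large $j$, then (13) gives $Q_{j+2}\ge8Q_{j+1}$. By induction $Q_j$ then grows geometrically, which contradicts $Q_j<(\log t_j)^4$. So $Q_{j+1}\le Q_j/2$ for all large $j$.

Finally let $n=t_j$ and $r=\lceil(\log n)^2\rceil$. By (7) and $|Y_n|\ge n^{-2}$, we have $|X_{n+1}-X_n|\ge n^{-4}Q_j^{1/2}$. Both $n$ and $n+1$ belong to the interval which defines $Q_{j+r}$. Thus

$$\tfrac12n^{-8}Q_j\le Q_{j+r}\le2^{-r}Q_j,$$

which is false for large $n$. ∎

## 3. The results for the unmodified process

We now turn to (1) and assume (Z3). The gains may have either sign and may be arbitrarily large. Fix $0<\gamma<1$ and let

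$$n_1=3,\qquad n_{j+1}=n_j+\lceil n_j^\gamma\rceil,\qquad m(i)=n_j-2\quad\text{for }n_j\le i<n_{j+1}. \tag{14}$$

Thus at the beginning of each *cycle* $[n_j,n_{j+1})$ all but the last two observations are discarded.

For $n=n_j$ we add to $R_n$ the requirement $|Y_{n-1}-Y_{n-2}|\ge n^{\gamma/2-1}$. Since $\sum_jn_j^{\gamma/2-1}<\infty$, the probabilities $\mathrm P(R_n^c)$ still have a summable bound. On $R_n$ we then have

$$|g_n|\le n^{-\gamma/2}|X_{n-1}-X_{n-2}|\qquad(n=n_j). \tag{15}$$

From here on $n$ denotes the first index of the current cycle. Put $U_i=X_i-\bar X_i$, $\kappa_i=w_i/(w_i+1)\ge2/3$ and $d_i=M(X_i)-\bar Y_i$. Within a cycle, by (4),

$$S_{i+1}=S_i+\kappa_iU_i^2,\qquad N_{i+1}=N_i+\kappa_iU_i(d_i+Z_i),\qquad U_{i+1}=\kappa_iU_i-g_iY_i. \tag{16}$$

A *stage* is specified by a time $u$ in the cycle and an $\mathscr F_u$-measurable level $0<s\le(\log n)^6$. It ends at the first time $\tau\ge u$ at which $S_\tau+U_\tau^2>s$, or $R_\tau$ fails, or $\tau$ is the last index of the cycle. For $u\le i<\tau$, (M1), (6) and (7) give

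$$|X_i-X_u|\le2s^{1/2},\qquad|N_i|\le Ls^{1/2},\qquad|d_i|\le K_1|U_i|+Lw_i^{-1/2}.$$

Together with (16) this yields

$$\sum_{u\le i<\tau}U_i^2\le\tfrac32s,\qquad\sum_{u\le i<\tau}d_i^2\le L. \tag{17}$$

The next lemma is a discrete form of the usual estimate of local time by Tanaka's formula.

**Lemma 4.** *For every stage, $\mathrm E_u\Sigma\le Ls^{1/2}$, where*

$$\Sigma=\sum_{u\le i<\tau}\frac{U_i^2}{|N_i|+|U_i|+s^{1/2}/n}.$$

**Proof.** Let $\phi$ be even and continuously differentiable, with $\phi''(x)=(|x|+s^{1/2}/n)^{-1}$ for $|x|<ns^{1/2}$ and $\phi''=0$ beyond. Then $|\phi'|\le L$. The remainder

$$\phi(N_{i+1})-\phi(N_i)-\phi'(N_i)(N_{i+1}-N_i)$$

is nonnegative. With conditional probability at least $\frac12$ we have $|N_{i+1}-N_i|\ge|U_i|/3$, and the remainder is then at least $\frac1{18}$ of the $i$th term of $\Sigma$. Summing, and using (16) and (17),

$$\mathrm E_u\Sigma\le L\,\mathrm E_u|N_\tau-N_u|+L\,\mathrm E_u\sum_{u\le i<\tau}|U_id_i|\le Ls^{1/2}.\qquad∎$$

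**Lemma 5.** *Fix $0<p<1$ and $0<\delta<1/3$. For a stage put $\rho=n^{\delta-1/3}s^{1/2}$ and $B=1+|M(X_u)|$. There is a random variable $\xi\ge\rho$ with*

$$\mathrm E_u\xi^p\le L(\rho+|g_u|)^p$$

*such that, for $u\le i\le\tau$, we have $|g_i|\le\xi$ and, on $R_\tau$, $|U_i|\le|U_u|+LB\xi$.*

**Proof.** Two facts about a normal variable $N$ with mean $\lambda$ and standard deviation $\omega$ are needed. The first is that for $0<r\le r'\le\infty$,

$$\mathrm P(|N|<r)\le C\,(r/h)\,\mathrm P(|N|<r'),\qquad h=\min(r',|\lambda|+\omega). \tag{18}$$

To see this, assume $\lambda\ge0$ and $r\le h/4$. On $[h/4,h/2]$ the density is at least $e^{-1/8}$ times its maximum on $[-r,r]$. The second is that

$$\mathrm P(0<N<r)\ge c\,\mathrm P(|N|<r)\qquad\text{if }\lambda\ge-\omega. \tag{19}$$

For $\lambda\ge0$ or $r\le\omega$, compare the density at $x$ and at $-x$. In the remaining case $\mathrm P(0<N<\omega)\ge c$.

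For $u\le i<\tau$ put

$$\pi_i=\frac{S_{i+1}}{(i+1)(|N_i|+|U_i|)}\le|g_i|+\frac{s^{1/2}}n .$$

Since $|d_i|\le L$, (16) and (18) give

$$\mathrm P_i(|g_{i+1}|>z)\le L\,\frac{\max(z',\pi_i)}{z}\,\mathrm P_i(|g_{i+1}|>z')\qquad(z>z'\ge0). \tag{20}$$

Note also that $|Y_i-M(X_u)|\le L$ when $u\le i<\tau$ and $R_{i+1}$ holds. Call $g_i$ *large* if $|g_i|>\rho$.

*Step 1. Away from the mean the gains are small.* Put $y=Bn^{-\delta/2}\rho$ and

$$\Gamma=\sum_{u\le i<\tau}\min(|g_{i+1}|,\rho)\,1\{|U_i|\ge y\}.$$

Integrating (20) with $z'=0$ gives $\mathrm E_i\min(|g_{i+1}|,\rho)\le Ls/\big(n(|N_i|+|U_i|)\big)$. By Lemma 4,

$$\mathrm E_u\Gamma\le Ls^{3/2}/(ny^2)\le Ln^{-2\delta}\rho. \tag{21}$$

*Step 2. The number $\nu$ of large gains in $[u,\tau]$ satisfies $\mathrm E_u\nu\le L$.* Call $t>u$ an *escape* if $g_t$ is large, $t+2<\tau$, and $|U_{t+1}|,|U_{t+2}|\ge4y$.

Let $t$ and $t'\ge t+3$ be escapes with $w_{t'}\le2w_t$. If $|U_i|\ge y$ for all $t<i<t'$, then $g_{t'}$ contributes $\rho$ to $\Gamma$. Otherwise $|U_i|$ falls from at least $4y$ to below $y$, while the product of the intervening factors $\kappa_i$ is at least $\frac12$. By (16), the gains from time $t+2$ until this first happens then contribute at least $y/(LB)$. In either case the gains in $(t,t']$ contribute at least $n^{-\delta/2}\rho/L$ to $\Gamma$. The window doubles at most $L$ times in a cycle, so by (21) the expected number of escapes is at most $L$.

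Call $t\in(u,\tau]$ *exceptional* if $\tau\le t+2$ or $\max(|d_{t-1}|,|d_t|)>1$. By (17) there are at most $L$ such times. At most $\Gamma/\rho$ large gains $g_t$, $t>u$, have $|U_{t-1}|\ge y$. It therefore suffices to show that, when $t-1<\tau$ and $|U_{t-1}|<y$,

$$\mathrm P_{t-1}(t\text{ is an escape or is exceptional})\ge c\,\mathrm P_{t-1}(g_t\text{ is large}). \tag{22}$$

Suppose first that $B\le n^{\delta/8}$, so that $y\le n^{-3\delta/8}\rho$. If $g_t$ is large and $t<\tau$, then $|U_{t+1}|\ge\rho/\log n$ with conditional probability tending to one. Assume this holds. If $|g_{t+1}|\le n^{-\delta/4}\rho$, then either $\tau\le t+2$, or the next step is at most $Ln^{-\delta/8}\rho$ and $t$ is an escape. If $|g_{t+1}|$ is larger and $t+1<\tau$, then $\mathrm P_{t+1}(|U_{t+2}|<4y)\le4n^{-\delta/8}$. This gives (22).

Suppose next that $B>n^{\delta/8}$. We may assume $|d_{t-1}|\le1$. By (19), with probability at least $c\,\mathrm P_{t-1}(g_t\text{ is large})$, the gain $g_t$ is large and has the sign of $g_{t-1}$. Then either $t$ is already exceptional or, by (19) again, $g_{t+1}$ has this sign with conditional probability at least $c$. Unless $t$ is exceptional, $Y_{t-1},Y_t,Y_{t+1}$ have a common sign and absolute values at least $B/2$. The three steps then have the same direction, so

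$$\min(|U_{t+1}|,|U_{t+2}|)\ge\tfrac23(B\rho/2-y)\ge4y .$$

This again gives (22).

*Step 3. The size of the large gains.* Divide the large gains in $[u,\tau]$ into runs of consecutive indices. We bound the expected sum of their $p$th powers.

If $g_i$ is not large, then $\pi_i\le2\rho$. By (20) with $z'=\rho$, the first members of the runs contribute at most $|g_u|^p+L\rho^p\mathrm E_u\nu$.

If $g_i$ is large, (20) with $z'=0$ gives $\mathrm E_i|g_{i+1}|^p\le L\pi_i^p\le L|g_i|^p$. So the second members contribute at most $L$ times as much as the first.

If $g_{i-1}$ is large, then $U_i$ is conditionally normal with standard deviation exceeding $\rho$. Since $\pi_i\le s/(n|U_i|)$,

$$\mathrm E_{i-1}\big[|g_{i+1}|^p;\ i<\tau\big]\le L\,(s/(n\rho))^p\le L\rho^p .$$

So the later members contribute at most $L\rho^p\mathrm E_u\nu$.

Now let $\xi$ be the sum of $\rho$, $\Gamma$ and the absolute values of the large gains. Then $|g_i|\le\xi$, and the moment bound follows from (21) and Steps 2 and 3. Given $i$, let $l$ be the last index in $[u,i]$ with $|U_l|<y$, or $l=u$ if there is none. Then $\sum_{l\le k<i}|g_k|\le3\xi$, and (16) gives the bound on $U_i$. ∎

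**Theorem 3.** *Assume (M1), (Z1) and (Z3), and let the windows be given by (14) with $0<\gamma<2/3$. Then every real $x$ is a trap for the process (1).*

**Proof.** Choose $\delta>0$ with $\delta<\gamma/2$ and $2\delta<1/3-\gamma/2$. Let $w$ be the largest window length in the current cycle, and put

$$D_i=\max\big(|U_i|,\ (S_i/w)^{1/2},\ n^\delta|g_i|\big).$$

Let $u$ be an index, not the last of its cycle, at which $R_u$ holds, $|X_u-x|\le1$ and $D_u\le1/u$. Begin a stage with $s=10wD_u^2$. Then $\tau>u$ and $\rho+|g_u|\le2n^{-\delta}D_u$. Lemma 5 gives

$$\mathrm E_u(\xi/D_u)^{1/2}\le Ln^{-\delta/2}.$$

Let $u'=\tau+1$ if $\tau$ is the last index of the cycle, and $u'=\tau$ otherwise. Let $F$ be the event that $R_i$ holds for $u\le i\le u'$.

In the first case, on $F\cap\{\xi\le1\}$, the last two steps of the cycle are at most $L\xi$. By (15), $\min(1,D_{u'})\le L\xi$ on $F$.

In the second case, on $F$, we have $S_\tau+U_\tau^2>s$. By (16) some $|U_i|$ in the stage exceeds $3D_u$. Lemma 5 then gives $\xi\ge D_u/L$ and $D_{u'}\le Ln^\delta\xi$. Hence $(D_{u'}/D_u)^{1/4}\le Ln^{\delta/4}(\xi/D_u)^{1/2}$.

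Combining the two cases,

$$\mathrm E_u\big[\min(1,D_{u'})^{1/4};\ F\big]\le Ln^{-\delta/4}D_u^{1/4}. \tag{23}$$

In both cases also

$$|X_i-X_u|\le C(uD_u+u'D_{u'})\qquad(u\le i\le u'). \tag{24}$$

Let $u_0$ be a large restart time, $u_{k+1}=u_k'$, and $\Phi_k=4^ku_k\min(1,D_{u_k})$. Set $\Phi$ equal to zero once some $R_i$, $i\ge u_0$, has failed, and stop it when it exceeds a small number $\varepsilon_1$. Suppose $|X_{u_0}-x|\le\frac12$. Until one of these things happens, (24) shows that the conditions for beginning a stage hold. Since $u_{k+1}\le2u_k$, (23) makes $\Phi_k^{1/4}$ a supermartingale.

By the Remark, $\Phi_0\to0$ a.s. as $\Delta\to0$. Hence $\mathrm P(\sup_k\Phi_k>\varepsilon_1)\to0$. If $\sup_k\Phi_k\le\varepsilon_1$ and $R_i$ holds for all $i\ge u_0$, then by (24) the process converges and stays within $C\varepsilon_1$ of $X_{u_0}$ after time $u_0$. Since $\varepsilon_1$ is arbitrarily small and $u_0$ arbitrarily large, the proof is complete. ∎

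For long cycles we need to know that $S_i$ grows although the gains may change sign.

**Lemma 6.** *Fix $\mu>0$ and $\beta>2/3$. With probability one there are only finitely many $t$ such that $[t,t+t^\beta]$ lies in one cycle, $S_t\le(\log t)^5$, and $S_i\le2S_t$ and $M(X_i)\ge\mu$ throughout this interval.*

**Proof.** Fix $\delta>0$ with $2/3+4\delta<\beta$. When $S_t\le(\log t)^5$, begin a stage at $u=t$ with $s=3S_t$. Lemma 4 applies from every time in the stage. Expanding $\Sigma^k$ and conditioning successively gives $\mathrm E_t\Sigma^k\le k!\,(Ls^{1/2})^k$. Hence a.s. $\Sigma\le n^\delta s^{1/2}$ for all large $t$.

Suppose that a large $t$ has the stated properties. Then $\tau\ge t+\lfloor t^\beta\rfloor$, since $S_i+U_i^2\le\frac32S_{i+1}$. Measure $X,U,N,g$ and $\Sigma$ in units of $s^{1/2}$. On our interval $|N_i|\le L$, and $|g_i|$ lies between $c/(n|N_i|)$ and $C/(n|N_i|)$. By (6), (16) and (17),

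$$|N_{i'}-N_i|\le L\Big(\sum_{i\le l<i'}U_l^2\Big)^{1/2}. \tag{25}$$

We count the indices of the interval according to the size of $|N_i|$.

Let $h\le|N_i|<2h$, where $n^{-1/2}\le h\le L$, and put $k=\lceil n^\delta(nh^2)^{2/3}\rceil$. Assume that $i+k$ is in the interval. If $N$ stays within $h/2$ of $N_i$ for $k$ steps, then (16), superadditivity and (8) give

$$\sum_{i\le l<i+k}U_l^2\ge S([i,i+k))\ge ck^3/(nh)^2\ge h^2 .$$

If it does not, then (25) gives $\sum U_l^2\ge h^2/L$ over the steps before it leaves. In either case $[i,i+k)$ contributes at least $h/L$ to $\Sigma$. Cover the indices with $h\le|N_i|<2h$ from left to right by disjoint blocks of this kind. Their number is at most

$$k\,(1+Ln^\delta/h)\le Ln^{2/3+2\delta}.$$

Now let $|N_i|<n^{-1/2}$ and put $k=\lceil n^\delta\rceil$. During the next $k$ steps, as long as $|U_l|\le n^{-1/2-\delta}$, (25) keeps $|N|\le2n^{-1/2}$, and so $|g|\ge cn^{-1/2}$. By (6), some $Y_l$ with $i\le l<i+k$ exceeds $\mu/2$. So by (16) there is a first $l\in[i,i+k]$ with $|U_l|>n^{-1/2-\delta}$. It contributes at least $cn^{-1/2-2\delta}$ to $\Sigma$. By the same covering there are at most $Cn^{1/2+4\delta}$ such indices $i$.

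At most $L$ dyadic values of $h$ are needed. The interval therefore has at most $Ln^{2/3+4\delta}<t^\beta$ indices, a contradiction. ∎

**Theorem 4.** *Assume (M1), (M3), (Z1) and (Z3), and let the windows be given by (14) with $2/3<\gamma<1$. Then the process (1) converges a.s. to $\theta$, for all strictly monotone starting points.*

**Proof.** In cycle $j$ begin a stage at $u=n=n_j$ with $s=(\log n)^5$, and call its end $\tau_j$. Choose $p$ and $\delta$ with $\gamma+p(1/3-\delta)>1$, and let $\xi_j$ be given by Lemma 5.

On $R_n$ we have $|g_n|\le\rho$. This follows from (15) if $S_n\le s$, and from (7) and (M3) otherwise. Hence $\mathrm E[\xi_j^p;R_{n_j}]\le Ln_j^{-p(1/3-\delta)}$. These bounds are summable over $j$, so

$$\sum_j(\log n_j)^C\,\xi_j<\infty\quad\text{a.s., for every }C. \tag{26}$$

Call the steps $\tau_j<i<n_{j+1}$ *reliable*. For large $j$ they have $S_i\ge\frac23s$, and so $c/i\le g_i\le C/i$ by (7) and (M3). In particular all the gains of cycle $j$ are at most $\xi_j$ in absolute value.

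Put $r_i=1+|X_i-\theta|$. Eventually $|X_{i+1}-X_i|\le L\xi_jr_i\le r_i/2$ throughout cycle $j$. It follows that $|U_{n_j}|\le L\xi_{j-1}r_{n_j}$. Since $\bar X_{l+1}-\bar X_l=U_l/(w_l+1)$ within a cycle, Lemma 5 gives

$$|X_i-X_{n_j}|\le\varepsilon_jr_{n_j}\quad(n_j\le i\le\tau_j+1),\qquad\varepsilon_j=L(\xi_{j-1}+\xi_j).$$

By (26), $\sum\varepsilon_j<\infty$.

Reliability of step $i$ is $\mathscr F_i$-measurable, so the series $\sum g_iZ_i$ over the reliable steps converges a.s. Let $T_i\to0$ be its remainder from $i$ on, and put $e_i=|X_i-\theta-T_i|$. At a late reliable step,

$$e_{i+1}\le(1-h_i)e_i+h_i|T_i|,\qquad c/i\le h_i\le C/i .$$

During the other steps of cycle $j$, $e_i$ increases by at most $\varepsilon_j(2+e_{n_j})$ in all. Hence $X_i$ is bounded. If the sum of $1/i$ over the reliable steps diverges, then $X_i\to\theta$. If it converges, then $X_i$ has a limit. It remains to show that a limit other than $\theta$ forces this sum to diverge.

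Suppose, by symmetry, that the limit exceeds $\theta$, and fix $2/3<\beta<\gamma$. By Lemma 6, in every late cycle $S_i$ doubles within each $(2n)^\beta$ steps until it exceeds $s$. So at the middle of the cycle either $S_i>s$ or $S_i\ge2^{n^c}S_n$.

For $i=n_{j+1}-2$ we have $S_{n_{j+1}}=\frac12(g_iY_i)^2$. By (7) and $|Y_i|\ge i^{-2}$,

$$S_{n_{j+1}}\ge n_j^{-7}\min(1,S_i)\ge\min\big(n_j^{-7},\,2S_{n_j}\big).$$

Therefore $S_{n_j}\ge n_j^{-7}$ for all large $j$. It follows that $S_i>s$ at the middle of every late cycle. The second half of each such cycle is then reliable, and the sum diverges. ∎

**Remark.** The process (1) is unchanged when $Y$ is replaced by $-Y$. Theorem 4 therefore holds also when $-M$ satisfies (M3), and neither the sign nor the size of the slope need be known.

The proofs do not decide the boundary case $\gamma=2/3$. Nor do they cover the unmodified process with a window which slides one step at a time, or Theorem 1 with unbounded errors.

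## References

[1] Anbar, D. (1978). A stochastic Newton–Raphson method. *J. Statist. Plann. Inference* 2, 153–163.

[2] de la Peña, V.H., M.J. Klass and T.L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32, 1902–1933.

[3] Fournier, N. and J. Printems (2010). Absolute continuity for some one-dimensional processes. *Bernoulli* 16, 343–360.

[4] Keskin, N.B. and A. Zeevi (2018). On incomplete learning and certainty-equivalence control. *Oper. Res.* 66, 1136–1167.

[5] Lai, T.L. and H. Robbins (1979). Adaptive design and stochastic approximation. *Ann. Statist.* 7, 1196–1221.

[6] Lai, T.L. and H. Robbins (1981). Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. *Z. Wahrscheinlichkeitstheorie Verw. Gebiete* 56, 329–360.

[7] Lai, T.L. and H. Robbins (1982). Iterated least squares in multiperiod control. *Adv. Appl. Math.* 3, 50–73.

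[8] Robbins, H. and S. Monro (1951). A stochastic approximation method. *Ann. Math. Statist.* 22, 400–407.

[9] Robbins, H. and D. Siegmund (1971). A convergence theorem for non-negative almost supermartingales and some applications. *Optimizing Methods in Statistics*. Academic Press, New York, 233–257.

[10] Shi, H.-J.M., Y. Xie, R. Byrd and J. Nocedal (2022). A noise-tolerant quasi-Newton algorithm for unconstrained optimization. *SIAM J. Optim.* 32, 29–55.

[11] Venter, J.H. (1967). An extension of the Robbins–Monro procedure. *Ann. Math. Statist.* 38, 181–190.

[12] Yu, Y., M. Banerjee and Y. Ritov (2025). The root finding problem revisited: beyond the Robbins–Monro procedure. arXiv:2508.17591.
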